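\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\DeclareMathOperator{\mr}{mr}

\newtheorem{tem}{Theorem}
\newtheorem{lem}[tem]{Lemma}
\newtheorem{cor}[tem]{Corollary}

\begin{document}

\title[A Rank Gap for Realizability]{An Unbounded Rank Gap for the Realizability of Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Realizing a sphere as a polytope is a low rank matrix completion problem. This article shows that allowing any larger fixed rank removes neither the computational nor the arithmetic obstacles to solving it. For $d\geq 17$ and every $D$, it is NP-hard to distinguish boundaries of rational $d$-polytopes from spheres whose face lattice embeds in that of no polytope of dimension at most $D$. Also, for every $D$, there is a $5$-polytope whose face lattice embeds in that of no rational polytope of dimension at most $D$.
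\end{abstract}
\maketitle

\section{Introduction}

The Steinitz problem asks whether given combinatorial data come from a convex polytope. There are two classical obstacles to a good answer. Perles found polytopes that have no realization with rational coordinates \cite{grun}, and Mn\"ev showed that deciding realizability is as hard as solving polynomial inequalities \cite{mnev}. Richter-Gebert showed that both obstacles appear already in dimension 4 \cite{RG}.

Dobbins expressed the problem in terms of rank \cite{dobbins}. A relation satisfying certain combinatorial conditions, which hold for face lattices of $(d-1)$-spheres, is the facet-vertex incidence of a polytope exactly when some rank $d$ matrix equals 1 on the incident pairs and is less than 1 elsewhere. This suggests a way around both obstacles, which is to accept a larger rank. Geometrically, we then ask only that the lattice sit inside the face lattice of a polytope of higher dimension. For simplicial spheres this works perfectly, since each is a subcomplex of a rational cyclic $2d$-polytope. The universality theorems do not rule out that it works in general, as the constructions behind them rely on there being no spare dimensions.

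The main result of this article, Theorem \ref{tem:gap} in Section \ref{sec:gap}, is that no fixed amount of extra rank makes the problem tractable. For $d\geq 17$ and every $D$, it is NP-hard to distinguish rational $d$-polytopes from $(d-1)$-spheres for which even a complex matrix with the required zeros must have rank greater than $D$. So unless P $=$ NP, every polynomial time test that accepts all $17$-polytopes also accepts $16$-spheres that need arbitrarily large rank.

The same method handles the arithmetic obstacle. Theorem \ref{tem:rat} in Section \ref{sec:rat} gives, for every real number field of degree $n$, a $5$-polytope over that field whose face lattice embeds in no rational polytope of dimension less than $n-1$. This is sharp up to a constant factor. Rational and real minimum ranks of a pattern were known to differ, by work of Kopparty and Bhaskara Rao \cite{KR} and of Berman et al.\ \cite{berman}. Jing et al.\ asked whether a sign pattern of real minimum rank 3 can have any given rational minimum rank $k\geq 4$ \cite[Problem 5.3]{jing}, and Corollary \ref{cor:sign} shows that it can.

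The closest earlier gap theorems concern partial matrices and linear spaces of matrices. Hardt et al.\ \cite{hardt} and Chawin and Haviv \cite{CH} treat completions that are positive semidefinite or have bounded entries, and Guruswami, Ren, and Tang \cite{GRT} treat linear spaces over finite fields. A reduction to those problems may leave open any entry that depends on the unknown witness. A reduction to the Steinitz problem must write down every incidence and non-incidence of a polytope whose coordinates it cannot find, and it may not prescribe any nonzero entry.

We deal with the first difficulty by secret sharing, in the spirit of zero knowledge proofs \cite{KPT}. For the second, we show that arbitrary vectors with the right incidences on a large grid have something like a leading Taylor coefficient, which we call a symbol. Several ideas in this part are borrowed. Linearizing algebraic dependence by differentials goes back to Ingleton \cite{ingleton}, and recovering a field from a configuration of dependences is the theme of Evans and Hrushovski \cite{EH}. We use an argument of Flanders on spaces of matrices \cite{flanders}, and the flat extension idea of Curto and Fialkow \cite{CF}; moment matrices are also used in \cite{GRT}. The use of many provers and many levels follows Feige \cite{feige} and Dinur et al.\ \cite{DGKR}.

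Section \ref{sec:def1} gives the definitions and quoted results needed for Section \ref{sec:gap}, which constructs the spheres and reduces Theorem \ref{tem:gap} to one lemma. Section \ref{sec:def2} defines symbols, Section \ref{sec:sym} establishes their properties, and Section \ref{sec:sound} proves the remaining lemma. Section \ref{sec:rat} treats rational polytopes, and does not depend on Sections \ref{sec:gap} and \ref{sec:sound}. Section \ref{sec:rem} closes with some questions.

\section{Definitions}\label{sec:def1}

We write $[n]=\{1,\dots,n\}$. The {\bf minimum rank} $\mr_F(\mc R)$ of a relation $\mc R\subset I\times J$ over a field $F$ is the least rank of an $I\times J$ matrix over $F$ whose zero entries are exactly those in $\mc R$.

A lattice {\bf embeds} in a polytope when there is a map $\varphi$ to the faces of the polytope with $\varphi(a)\subset\varphi(b)$ if and only if $a\leq b$. Suppose a face lattice embeds in a polytope with vertices in $F^D$, where $F\subset\mb R$. Then the containment relation $\mc R$ between any set of its faces and its vertices satisfies
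\begin{equation}\label{eq:embed}
\mr_F(\mc R)\leq D+1 .
\end{equation}
To see this, represent a vertex $v$ by the barycenter of the vertices of $\varphi(v)$, and a face $a$ by an affine function whose zero set in the polytope is $\varphi(a)$.

We use the following facts about oriented matroids \cite[Chapters 3 and 4]{OM}. A rank $d+1$ {\bf chirotope} is a nonzero alternating sign function on the $(d+1)$-tuples of a finite set that satisfies an exchange axiom. Each instance of the axiom involves two tuples, and holds for signs of determinants over any ordered field. Each signed circuit is obtained by Cramer's rule from $d+2$ elements containing a basis, and a sign vector is a covector exactly when it is orthogonal to all circuits. Suppose the all positive vector is a covector, and call the zero sets of nonnegative covectors {\bf faces}. These form the face lattice of a regular cell decomposition of a piecewise linear $(d-1)$-sphere, which we call a {\bf matroid sphere}. Every face is a join of vertices and an intersection of facets. The facets are the zero sets of the nonnegative cocircuits, so for fixed $d$ the facet-vertex incidence can be computed from the chirotope in polynomial time.

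A {\bf formula} is a conjunction of clauses, each a disjunction of literals in three distinct variables. By the PCP theorem \cite{ALMSS}, there is $\varepsilon>0$ such that it is NP-hard to distinguish satisfiable formulas from {\bf bad} formulas, meaning those where every assignment violates at least a fraction $\varepsilon$ of the clauses.

In a {\bf projection game}, two players who may share randomness each receive one of a random pair of questions. They win when the second answer is a prescribed function of the first answer and the questions. The {\bf value} is the best probability of winning. Rao proved that if the value is at most $1-\eta$, then the probability of winning all of $\ell$ independent rounds played at once is at most $(1-\eta/2)^{c\eta\ell}$, where $c>0$ is an absolute constant \cite{rao}. The answer sets may be infinite, since a deterministic strategy uses finitely many answers.

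\section{Realizability and the Minimum Rank}\label{sec:gap}

We can now state the gap theorem.

\begin{tem}\label{tem:gap}
Fix integers $d\geq 17$ and $D\geq 2$. Given the facet-vertex incidence $\mc R$ of a matroid $(d-1)$-sphere, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item $\mc R$ is the facet-vertex incidence of a rational $d$-polytope.
\item $\mr_{\mb C}(\mc R)>D$. In particular, the face lattice embeds in no polytope of dimension less than $D$.
\end{enumerate}
That is, a polynomial time map sends satisfiable formulas to the first case and bad formulas to the second.
\end{tem}

We first turn a formula into a system of equations $\Sigma$. Give the $i^{\rm th}$ Boolean variable 37 {\bf shares} $\rho_{i,1},\dots,\rho_{i,37}$. Consider a clause, and for each of its three variables let $u_i\in\{0,1\}$ be the value that satisfies it. Expand
\[ \prod_i(\rho_{i,1}+\dots+\rho_{i,37}-u_i)=m_1+\dots+m_L,\qquad L=38^3, \]
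keeping zero terms. The clause gets its own {\bf flows} $\gamma_{a,b}$ for distinct $a,b\in[L]$, and contributes the $L$ equations
\[ \sum_{b\neq a}(\gamma_{a,b}-\gamma_{b,a})=m_a . \]

In the {\bf basic game}, the first player receives a random equation and answers with a complex solution of it. The second player receives a random variable of that equation and must give it the same value. If all equations of a clause hold, then adding them shows that $\sum_l\rho_{i,l}=u_i$ for one of its variables. So for a bad formula, every complex assignment violates at least a fraction $\varepsilon/L$ of the equations. An equation has at most $2L+1$ variables, so the value of the game is then at most $1-\varepsilon/(L(2L+1))$.

We will use several disjoint copies of $\Sigma$. Let $(\bar\rho_{i,l})$ be the general solution of $\sum_l\bar\rho_{i,l}=0$, written as linear forms in new indeterminates of weight 1. Let $(\bar\gamma_{a,b})$ be the general solution of $\sum_b(\bar\gamma_{a,b}-\bar\gamma_{b,a})=0$, in new indeterminates of weight 4. Different copies get different indeterminates. Order monomials by weight and then lexicographically, and give a rational polynomial in the indeterminates the sign of its leading coefficient. This makes an ordered ring. A solution of some of the equations in this ring is {\bf standard} when each variable $v$ has the value $\bar v$ plus terms of lower weight. A set of equations is {\bf small} when it has at most 36 members from each copy.

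\begin{lem}\label{lem:sign}
Every small set of equations has a standard solution. A polynomial in the variables of the set has the same sign at all standard solutions, and this sign is zero exactly when the polynomial is in the ideal of these equations. If the formula is satisfiable, then the set of all equations has a standard solution.
\end{lem}

\begin{proof}
For each clause of each copy, choose an index $a^*$ whose equation is not in the set. Equation $a$ can be solved for $\gamma_{a,a^*}$, which occurs in no other equation of the set. Call the remaining variables of the set free. Giving each free $v$ the value $\bar v$ yields a standard solution, since $m_a$ has weight at most 3.

The forms $\bar v$ of the free variables are linearly independent. For shares, this is because at most 36 shares of each Boolean variable occur. For flows, any values of the free flows extend to a circulation: balance each chosen $a$ using $\gamma_{a,a^*}$, and then balance the other indices using the flows among them. Now write a polynomial in terms of the free variables. If the result is nonzero, then the highest weight part of its value at a standard solution is its own highest weight part evaluated at the $\bar v$. This is nonzero and does not depend on the solution.

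Given a satisfying assignment $(b_i)$, take $\rho_{i,l}=\bar\rho_{i,l}+b_i/37$ and $\gamma_{a,b}=\bar\gamma_{a,b}+m_a/L$. This is a solution because $\sum_a m_a=0$.
\end{proof}

So a polynomial in the variables of a small set has a well defined {\bf sign}, which is unchanged on passing to a larger small set, and which we can compute without solving the formula.

Let $S=[D^2]$, and call its elements {\bf provers}. The construction uses positive integers $n_s$ for $s\in S$ with sum $N$, integers $\Lambda$ and $\ell$, degrees $h_0,\dots,h_\Lambda$ with $h_\lambda\geq 3h_{\lambda-1}$, and an odd prime $q$. These constants depend only on $D$ and are chosen in Section \ref{sec:sound}.

Arrange $N\Lambda\ell$ copies of $\Sigma$ into $N$ {\bf slots}, each made of $\Lambda$ {\bf blocks} of $\ell$ copies. A {\bf scenario} $\alpha$ chooses an equation and one of its variables in every copy. It also gives every slot $\kappa$ a level $\lambda_\kappa\in[\Lambda]$ and an {\bf owner} $o_\kappa\in S$, in such a way that $s$ owns $n_s$ slots. The {\bf question} at level $\lambda\in\{0,\dots,\Lambda\}$ in a slot lists the chosen equations of the first $\lambda$ blocks and the chosen variables of the other blocks. Its ring is generated over $\mb Q$ by the variables occurring in it, modulo its equations. Eliminating a fixed flow from each equation makes this a polynomial ring, and degrees refer to the remaining variables.

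For $a\in\{0,1\}$, let $R^a_\kappa$ be the ring at level $\lambda=\lambda_\kappa-1+a$, and let $Z^a_\kappa\subset W^a_\kappa$ be its subspaces of degree at most $h_\lambda$ and at most $2h_\lambda$. Then $R^0_\kappa\subset R^1_\kappa$ and $W^0_\kappa\subset W^1_\kappa$, since the inclusion at most triples degrees. All of these lie in the coordinate ring of the equations of $\alpha$. Let $P_\alpha$ be the vector space of tuples $p$ of {\bf terms}
\[ x^a_\kappa\in W^a_\kappa,\qquad y^{ab}_{\kappa\kappa'}\in W^a_\kappa W^b_{\kappa'}\qquad (\kappa,\kappa'\in[N],\ a,b\in\{0,1\}), \]
where a product of subspaces is the span of the products. Give each of these spaces a basis of products of monomials that includes 1. We do this by a rule depending only on the {\bf shape} of $\alpha$, which is what remains when the names of the variables are forgotten. The number of shapes is bounded independently of the formula. Put
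\begin{align*}
x_\kappa(s)&=\sum_a(s-o_\kappa)^a x^a_\kappa, & x(s)&=\sum_\kappa x_\kappa(s),\\
y_{\kappa\kappa'}(s)&=\sum_{a,b}(s-o_\kappa)^a(s-o_{\kappa'})^b y^{ab}_{\kappa\kappa'}, & y(s)&=\sum_{\kappa,\kappa'}y_{\kappa\kappa'}(s).
\end{align*}
The factor $s-o_\kappa$ hides one block of equations from the owner of $\kappa$.

A {\bf point} is a pair $(\alpha,p)$ where $p\in P_\alpha$ has integer coordinates of absolute value less than $q/2$. There are polynomially many points. Given a point, a prover $s$, and a polynomial $z$ in the variables of the equations of $\alpha$, let $c=y(s)-zx(s)$. The corresponding {\bf flat} is the set of points $(\alpha',p')$ for which $y'(s)-zx'(s)-c$ has sign zero. We may picture a point as a moving point of the plane, and a flat as those that lie on a given line at time $s$.

As polynomials in $s$, the functions $1,x,y,x^2,xy,y^2$ have $1+2+3+3+4+5=18$ coefficients. Assign this vector of coefficients to each point, and let $\chi$ of 18 points be the sign of the determinant of their vectors.

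\begin{lem}\label{lem:sphere}
The function $\chi$ is the chirotope of a matroid $16$-sphere in which every flat is a face. If the formula is satisfiable, this sphere is the boundary of a rational polytope.
\end{lem}

\begin{proof}
Varying the constant coefficients of $x^0_1,x^1_1,y^{00}_{11},y^{01}_{11},y^{11}_{11}$ over $\{-1,0,1\}$ gives a grid in the 5 dimensional space of pairs $(x,y)$. The 18 coordinates are independent polynomials of degree at most 2 on that space, so they are independent on the grid, and $\chi\neq 0$.

By Lemma \ref{lem:sign}, the restriction of $\chi$ to any 36 points is given by vectors over an ordered field, so $\chi$ is a chirotope. The expressions $1$ and $(y'(s)-zx'(s)-c)^2$ are linear in the vector of $(\alpha',p')$. The 19 points determining a circuit and the point defining a flat have a common standard solution. Hence the sign vectors of both expressions are orthogonal to every circuit, and are nonnegative covectors.

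If the formula is satisfiable, one standard solution realizes all of $\chi$. Substituting suitable powers of a large integer for the indeterminates preserves these finitely many signs.
\end{proof}

A {\bf representation} assigns a vector of $\mb C^D$ to each point so that the span of the vectors of a flat contains the vector of no point outside that flat.

\begin{lem}\label{lem:sound}
The constants can be chosen so that the points of a bad formula never have a representation.
\end{lem}

This is proved in Section \ref{sec:sound}.

\begin{proof}[Proof of Theorem \ref{tem:gap}]
For $d=17$, output the facet-vertex incidence $\mc R$ of the sphere in Lemma \ref{lem:sphere}. A satisfiable formula gives the first case. Suppose $\mr_{\mb C}(\mc R)\leq D$, and factor a matrix attaining this into vectors for vertices and functionals for facets. Give each point a generic combination of the vectors of the vertices of the smallest face containing it. Then the functional of a facet vanishes on exactly the points of that facet. Flats are intersections of facets, so this is a representation, and the formula is not bad by Lemma \ref{lem:sound}. For $d>17$, take pyramids by adding coloops. The new relation has $\mc R$ as an induced subrelation.
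\end{proof}

\section{Definitions}\label{sec:def2}

A representation need not depend on the points in any regular way, so we cannot differentiate it. We will instead keep track of the algebraic relations among its values at random arguments as $q\to\infty$.

Let $E=E_*\oplus E'$ be a rational vector space, where each summand has a countably infinite basis. A {\bf model} is a finite family of maps $f:E^n\to\mb K^D$, with $n$ depending on $f$, where $\mb K$ is a field of characteristic zero generated by the {\bf values}, which are the entries of the vectors $f(\xi)$. A {\bf condition} is a finite set of polynomial equations and inequations over $\mb Q$ among the values. We identify a model with the prime ideal of all relations among its values. The prime ideals of a countable ring $R$ form a closed subset of $\{0,1\}^R$. So models with given arities form a compact metrizable space, in which each condition defines a clopen set.

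A model is {\bf recurrent} when the following holds for every finite dimensional $H\subset E'$ and every $\xi\in E'\setminus H$. Any true condition with arguments in $E_*+H+\mb Q\xi$ remains true under some linear substitution that fixes $E_*+H$ and sends $\xi$ into $E_*$.

Given maps $f:(\mb Z/q)^n\to\mb C^D$, we get a {\bf random model} as follows. Give the basis vectors of $E$ independent uniform residues. Extend this linearly to a map $\phi$ on vectors with denominators prime to $q$, and by zero elsewhere. The model consists of the maps $f\circ\phi$.

A {\bf form} is an element of the $\mb K$-vector space of K\"ahler differentials of $\mb K$ over $\mb Q$. In characteristic zero, elements are algebraically independent over a subfield exactly when their differentials are linearly independent modulo the span of the differentials of that subfield \cite[Chapter VIII]{lang}. For a finite dimensional $H\subset E'$, let $K(H)$ be the field generated by the values with arguments in $E_*+H$, and let $\Omega(H)$ be the $\mb K$-span of their differentials. We write $\Omega_{\mc F}(H)$ when only a subfamily $\mc F$ of the maps is used.

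Let $P$ be a finite dimensional rational vector space. We call $p\in P\otimes E'$ {\bf generic} when its coordinates are linearly independent, and write $[p]$ for their span. For $W\subset P$, the image of $p$ in $(P/W)\otimes E'$ is $p/W$. Expressions like $\Omega(p,t)$ refer to the span of all the coordinates listed, and $t_{\hat\imath}$ is the tuple $t$ without its $i^{\rm th}$ entry.

Fix a finite dimensional $E_0\subset E'$ containing $[p]$, with $p$ generic, and let $t_1,t_2,\ldots\in E'$ be independent modulo $E_0$. For $w\in P^k$ and $t=(t_1,\dots,t_k)$, put
\[ p_w=p-\sum_{i=1}^k w_it_i,\qquad \mc N(w)=\sum_{i=1}^k\Omega(p_w,t_{\hat\imath})=\sum_{i=1}^k\Omega(p-w_it_i,t_{\hat\imath}). \]
A form $\omega\in\Omega(p)$ has {\bf degree} less than $k$ along $W$ when $\omega\in\mc N(w)$ for all $w\in W^k$. Note that $\mc N(w)$ grows when $w$ is extended. The analogy is with a polynomial of degree less than $k$ evaluated at $p_w+\sum w_it_i$, where every term omits some $t_i$. Let
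\[ \Theta_k=\Omega(E_0,t)\Big/\sum_{i=1}^k\Omega(E_0,t_{\hat\imath}). \]
If $\omega$ has degree at most $k$ along $W$, where $k\geq1$, then its {\bf $k$-symbol} $\beta:W^k\to\Theta_k$ sends $w$ to the class of a form $\eta$ satisfying
\begin{equation}\label{eq:symbol}
\eta\in\Omega(p/W,t),\qquad \omega-\eta\in\mc N(w).
\end{equation}
Lemma \ref{lem:sym} shows that $\beta$ is well defined and linear in its first argument, and we extend it $\mb K$-linearly in that argument.

Finally, suppose $W$ lies in a commutative algebra and we are given a subspace $Z$ with $1\in Z$ and $ZZ\subset W$. The {\bf annihilator} of $\beta$ is the space of $\zeta\in Z\otimes\mb K$ such that $\beta(\zeta a,w_2,\dots,w_k)=0$ for all $a\in Z$ and $w_i\in W$. We call $\beta$ {\bf thin} when its annihilator has codimension at most $D$.

\section{Symbols}\label{sec:sym}

This section shows that a representation has nonzero symbols, and that these are thin. We begin by producing recurrent models.

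\begin{lem}\label{lem:limit}
Suppose that for each odd prime $q$ we have random maps $(\mb Z/q)^n\to\mb C^D$ together with random data from a fixed finite set that determine their number and arities, all independent of $\phi$. Condition $\phi$ on an event of probability at least $\varepsilon_0>0$. Then the joint law of the data and the random model converges weakly along a subsequence, and the limit model is almost surely recurrent.
\end{lem}

\begin{proof}
A subsequence converges by compactness, and probabilities of clopen sets pass to the limit. Fix $H$, $\xi$, and a condition, and take $j$ basis vectors of $E_*$ not involved in the condition. For large $q$ and before conditioning, their residues and $\phi(\xi)$ are independent and uniform given the residues of $H$ and of the other basis vectors of $E_*$. So the condition and its $j$ substitutes are exchangeable events. The probability that only the original holds is therefore at most $1/(\varepsilon_0(j+1))$ after conditioning. Let $j\to\infty$, and note that there are countably many choices of $H$, $\xi$, and the condition.
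\end{proof}

For the rest of this section the model is recurrent.

\begin{lem}\label{lem:free}
Let $H,X\subset E'$ be finite dimensional with $H\cap X=0$, let $G_i\subset H$, and let $\mc F_i$ be subfamilies. Then
\[ \Omega(H)\cap\sum_i\Omega_{\mc F_i}(G_i+X)=\sum_i\Omega_{\mc F_i}(G_i). \]
In particular, $\Omega(G)\cap\Omega_{\mc F}(G')=\Omega_{\mc F}(G\cap G')$. Moreover, $K(H)$ is algebraically closed in $\mb K$.
\end{lem}

\begin{proof}
By induction we may take $X=\mb Q\xi$. Let $K_1\subset K_2$ be the fields generated by the values that define $\sum\Omega_{\mc F_i}(G_i)$ and $\sum\Omega_{\mc F_i}(G_i+X)$. Suppose a tuple of values from $K(H)$ is algebraically dependent over $K_2$. The dependence, together with the nonvanishing of one coefficient, is a condition. Substituting for $\xi$ fixes the tuple and gives a dependence over $K_1$. So the differentials of any such tuple have the same rank modulo either sum, which is the first claim.

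If an irreducible polynomial over $K(H)$ has a root in $K(H+\mb Q\xi)$, then substituting for $\xi$ gives a root in $K(H)$. The last claim follows by induction.
\end{proof}

We refer to a use of the displayed identity as {\bf removing} $X$.

\begin{lem}\label{lem:sym}
Let $p$ be generic, let $W\subset P$, and let $\pi,\pi_i$ be linear surjections defined on $P$.
\begin{enumerate}
\item\label{sym:def} Degrees do not depend on the choice of $t$. If $\omega$ has degree at most $k$ along $W$, then \eqref{eq:symbol} has a solution for every $w\in W^k$. In particular, the forms of degree 0 are those in $\Omega(p/W)$. For $k\geq 1$, the $k$-symbol is well defined, is linear in $\omega$, and vanishes exactly when the degree is less than $k$.
\item\label{sym:lin} Symbols are $\mb Q$-linear in the first argument.
\item\label{sym:nat} If $\omega\in\Omega(\pi p)$ has $k$-symbol $\beta$ along $W'\supset\pi W$, then it has degree at most $k$ along $W$, with $k$-symbol $\beta(\pi w_1,\dots,\pi w_k)$.
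\item\label{sym:deg} If $\omega\in\Omega(\pi p)\cap\sum_{i=1}^k\Omega(\pi_ip)$ and $W'\subset\pi(\ker\pi_i)$ for all $i$, then $\omega$ has degree less than $k$ along $W'$.
\item\label{sym:sub} For forms in $\Omega_{\mc F}(p)$, degrees and linear relations among the values of symbols can be computed in the model consisting of $\mc F$ alone, with scalars extended to $\mb K$.
\end{enumerate}
\end{lem}

\begin{proof}
(\ref{sym:def}) If $t$ and $t'$ are jointly independent modulo $[p]$, then we pass from one to the other by removing $[t-t']$. Any two choices can be compared through a third.

Let $\omega$ have degree at most $k$, and let $\xi_1,\dots,\xi_n$ be the coordinates of $p_w$ in a basis whose first $m$ vectors span $W$. Taking the $j^{\rm th}$ of these as $w_{k+1}$ gives
\[ \omega\in\Omega(\xi_{\hat\jmath},\xi_j-t_{k+1},t)+\sum_{i\leq k}\Omega(\xi,\xi_j-t_{k+1},t_{\hat\imath}). \]
Removing $\xi_j-t_{k+1}$ gives $\omega\in\Omega(\xi_{\hat\jmath},t)+\mc N(w)$ for each $j\leq m$. If $\omega$ is congruent modulo $\mc N(w)$ to $\eta\in\Omega(\xi_j,\dots,\xi_n,t)$, then $\eta$ is also in $\Omega(\xi_{\hat\jmath},t)+\mc N(w)$. Removing $\xi_1,\dots,\xi_{j-1}$ puts $\eta$ in $\Omega(\xi_{j+1},\dots,\xi_n,t)+\mc N(w)$. After $m$ steps we have \eqref{eq:symbol}. The remaining claims hold because, by Lemma \ref{lem:free}, both $\mc N(w)$ and $\sum_i\Omega(E_0,t_{\hat\imath})$ meet $\Omega(p/W,t)$ in $\sum_i\Omega(p/W,t_{\hat\imath})$.

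(\ref{sym:lin}) Fix $w_2,\dots,w_k$, and let $p'=p-\sum_{i\geq2}w_it_i$ and $t'=(t_2,\dots,t_k)$. Take $a,b\in E'$ independent of everything so far, and let $H=[p',a,b,t_1]$. For $[p/W]\subset G\subset H$, put
\[ \Gamma(G)=\Omega(G,t')+\sum_{i\geq2}\Omega(H,t'_{\hat\imath}). \]
Then $\Gamma(G)\cap\Gamma(G')=\Gamma(G\cap G')$, as we see by removing a complement $X$ of $G$ in $H$ with $G'\subset(G\cap G')+X$.

For $u\in W$ and nonzero $\tau\in[a,b,t_1]$, part (\ref{sym:def}) gives $\eta_u(\tau)\in\Omega(p/W,\tau,t')$ with $\omega-\eta_u(\tau)\in\Gamma(p'-u\tau)$. Let the $\tau_j$ be independent, and let $p''=p'-\sum u_j\tau_j$. The form $\omega-\sum\eta_{u_j}(\tau_j)$ lies in $\Gamma(p'',\tau_{\hat\jmath})$ for every $j$, so it lies in $\Gamma(p'')$. Since $[p'']\cap[p/W,a,b,t_1]=[p/W]$, it follows that $\sum\eta_{u_j}(\tau_j)$ modulo $\Gamma(p/W)$ depends only on the tensor $\sum u_j\tau_j$. Apply this to
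\begin{gather*}
u(a+t_1)=ua+ut_1,\qquad v(b+t_1)=vb+vt_1,\\
u(a+t_1)+v(b+t_1)=ua+vb+(u+v)t_1 .
\end{gather*}
We find that $\eta_{u+v}(t_1)-\eta_u(t_1)-\eta_v(t_1)$ is in $\Gamma(p/W)\subset\sum_{i\geq 1}\Omega(p',a,b,t_{\hat\imath})$. Removing a complement of $[p/W]$ in $[p',a,b]$ shows that its class in $\Theta_k$ is zero. So the symbol is additive, and hence $\mb Q$-linear.

(\ref{sym:nat}) The spaces in the definitions for $\pi p$ and $W'$ are contained in the corresponding spaces for $p$ and $W$.

(\ref{sym:deg}) Given $w'_i\in W'$, choose $w_i\in\ker\pi_i$ with $\pi w_i=w'_i$. Then $[\pi_ip]\subset[p-w_it_i]$, so $\omega\in\mc N(w)$. Now remove a complement of $[\pi p_w]$ in $[p_w]$.

(\ref{sym:sub}) It is enough to show, for $t$ independent modulo $H$, that
\[ \Omega_{\mc F}(H,t)\cap\sum_i\Omega(H,t_{\hat\imath})=\sum_i\Omega_{\mc F}(H,t_{\hat\imath}), \]
and to use this with $H=[p_w]$ and $H=E_0$. Write an element of the left side as $\sum\eta_i$ with $\eta_i\in\Omega(H,t_{\hat\imath})$, and suppose that $\eta_i\in\Omega_{\mc F}(H,t_{\hat\imath})$ for $i<j$. Then $\eta_j\in\Omega_{\mc F}(H,t)+\sum_{i>j}\Omega(H,t_{\hat\imath})$. Removing $t_j$ lets us rewrite the sum so that the same holds for $i=j$.
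\end{proof}

The next lemma concerns a pencil of lines through one point. It is where multiplication enters.

\begin{lem}\label{lem:thin}
Let $Z\subset W$ be finite dimensional subspaces of a commutative $\mb Q$-algebra with $ZZ\subset W$, and fix a basis of $Z$ containing 1. Let $\pi_\zeta:P\to Y$ for $\zeta\in Z$ be surjections onto a space $Y\supset ZW$. Suppose there are linear maps $\sigma:ZW\to P$ and $\tau:W\to P$ with
\[ \pi_\zeta\sigma(w)=w,\qquad \pi_\zeta\tau(w)=-\zeta w . \]
Let $p$ be generic and let $V\subset\Omega(p)$ have dimension at most $D$. Then the following holds for all but a fraction $(D+D^2)/Q$ of the $\zeta$ with coordinates in $[Q]$. Every form in $V\cap\Omega(\pi_\zeta p)$ has degree less than $D$ along $W$, and its symbols along $W$ are thin.
\end{lem}

\begin{proof}
Let $C_\zeta=V\cap\Omega(\pi_\zeta p)$. On each line of the box in the direction of 1, some set of at most $D$ of these spaces spans all the others. For an integer $j\neq0$, the vector $\tau(w)+\sigma((\zeta+j)w)$ is in $\ker\pi_{\zeta+j}$ and is sent to $jw$ by $\pi_\zeta$. So Lemma \ref{lem:sym}(\ref{sym:deg}) gives the degree bound outside a fraction $D/Q$.

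For $1\leq k<D$, let $T$ be the space of $k$-symbols along $\tau(Z)+\sigma(W)$ of those forms in $V$ that have one. Then $\dim T\leq D$. Define a linear map $\Phi_\zeta$ from $T$ to functions on $Z\times W^{k-1}$ by
\[ (\Phi_\zeta\theta)(a,w_2,\dots,w_k)=\theta(\tau(a)+\sigma(\zeta a),\sigma w_2,\dots,\sigma w_k). \]
It is affine in $\zeta$, say $\Phi_\zeta=\Phi_0+\Psi_\zeta$. It has its maximal rank off the zero set of a nonzero minor of degree at most $D$, which excludes at most a fraction $D/Q$ for each $k$. At a point $\zeta$ of maximal rank, every $\Psi_{\zeta'}$ maps $\ker\Phi_\zeta$ into the image of $\Phi_\zeta$, since otherwise $\Phi_\zeta+u\Psi_{\zeta'}$ would have larger rank for all but finitely many $u\in\mb Q$.

Let $\beta$ be the $k$-symbol of a form in $C_\zeta$. By Lemma \ref{lem:sym}(\ref{sym:nat}), it pulls back along $\pi_\zeta$ to some $\theta\in\ker\Phi_\zeta$, and $\Psi_{\zeta'}\theta$ is the function $\beta(\zeta'a,w_2,\dots,w_k)$. As $\zeta'$ varies these functions stay in a space of dimension at most $D$, so $\beta$ is thin.
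\end{proof}

The last lemma concerns many points on one line, and provides forms of positive degree.

\begin{lem}\label{lem:contact}
For $0\leq i\leq r$, let $\pi_i:P_i\to Y$ be surjective and let $p_i$ be generic, with $\pi_ip_i=c$ and with the spaces $[p_i]/[c]$ independent. Let $v_i=f_i(p_i)$ for maps $f_i$ of the model, and let $V_i$ be spanned by the entries of $dv_i$. Let $0\neq W\subset Y$, and suppose $f_i(p')$ is outside the span of $v_0,\dots,v_r$ whenever $\pi_ip'-c$ is a nonzero tensor $w\xi$ with $w\in W$ and $\xi\in E$.

Then for all but at most $D$ indices $i$, the space $V_i\cap\sum_{j\neq i}V_j$ contains a form of $\Omega(c)$ that is not in $\Omega(c/W)$.
\end{lem}

\begin{proof}
These spaces lie in $\Omega(c)$ by Lemma \ref{lem:free}. Among $D+1$ exceptional indices there would be a nonempty set $J$ with $\sum_{i\in J}a_iv_i=0$ and all $a_i\neq0$. Let $U$ be the span of these $v_i$. Choose a set of coordinates onto which $U$ projects isomorphically, and a basis of $U^\perp$ whose other coordinates are 0 or 1.

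For $g$ in this basis, differentiating the dependence gives $\sum a_i\left<g,dv_i\right>=0$. The indices are exceptional, so $\left<g,dv_i\right>\in\Omega(c/W)$ for $i\in J$. Since $\left<g,v_i\right>=0$, we get $\left<dg,u\right>\in\Omega(c/W)$ for all $u\in U$, and so every entry of $dg$ is in $\Omega(c/W)$.

Let $H$ be a hyperplane of $[p_0,\dots,p_r]$ that contains $[c/W]$ and misses some $\xi\in[c]$. The entries of each $g$ are algebraic over $K(H)$, so they lie in $K(H)$. For $i\in J$, the equations $\left<g,f_i(p_i)\right>=0$ therefore survive a substitution for $\xi$ with $g$ unchanged. This gives $f_i(p')\in U$ for some $p'$ of the excluded kind.
\end{proof}

\section{Bad Formulas}\label{sec:sound}

We prove Lemma \ref{lem:sound} by turning a representation into a strategy for the repeated basic game. Each prover is shown a random flat through a common random point, and reads a short list of answers from its symbols. The vector of the point has only $D$ entries, and this will force two of the lists to agree.

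\begin{proof}[Proof of Lemma \ref{lem:sound}]
Let $r=100D|S|$ and $e=rD^2$. Working downward in $s$, choose
\[ n_s\geq100|S|e\Big(1+\sum_{s'>s}n_{s'}\Big). \]
Let $\Lambda=200|S|N$ and $Q=100|S|N(D+D^2)$. By Rao's theorem, choose $\ell$ so that $\ell$ rounds of the basic game of any bad formula have value less than $1/(3|S|^2Ne^2)$.

The rings of questions now have a bounded number of variables. By Hermann's bound \cite{hermann}, there is a function $h^*$ such that, in these rings and over any field, an element of degree at most $m$ in an ideal with generators of degree at most $e$ is a combination of those generators with coefficients of degree at most $h^*(m)$. Choose
\[ h_0\geq\max(|S|e,\,h^*(|S|e)),\qquad h_\lambda\geq\max(3h_{\lambda-1},\,h^*(6h_{\lambda-1})). \]
We claim that some $q$ works. Suppose not, and for every odd prime $q$ fix a bad formula with a representation. Its restriction to the points of a scenario $\alpha$ is a map $f_\alpha$ on $(\mb Z/q)^{\dim P_\alpha}$.

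\smallskip
\emph{A random point.}
Choose $\alpha$ by drawing a question pair of the basic game in every copy, and drawing the levels and the owners uniformly, all independently. Prover $s$ {\bf sees} level $\lambda_\kappa-1$ in the slots it owns and level $\lambda_\kappa$ in the others. Write $R_{s,\kappa}$, $Z_{s,\kappa}$, $W_{s,\kappa}$ for the spaces at the levels it sees. Each prover draws $z_\kappa\in W_{s,\kappa}$ with coordinates uniform in $[Q]$. This defines a surjection with an integer matrix,
\[ \pi_s:P_\alpha\to Y_s=\bigoplus_{\kappa,\kappa'}W_{s,\kappa}W_{s,\kappa'},\qquad \pi_s(p)=\big(y_{\kappa\kappa'}(s)-z_\kappa x_{\kappa'}(s)\big). \]
The components of $\pi_s(p)$ add up to $y(s)-zx(s)$, where $z=\sum z_\kappa$. We regard $W_{s,\kappa}$ as a subspace of the summand $(\kappa,\kappa)$, and say `along $\kappa$' for along $W_{s,\kappa}$.

Let $E_0$ be spanned by $(r+1)\max\dim P_\alpha$ basis vectors of $E'$. We draw $p\in P_\alpha\otimes E_0$ as a matrix with independent entries. Entries of $x^a_\kappa$ have a law $\mu_0$, and entries of $y^{ab}_{\kappa\kappa'}$ have a law $\mu_j$, where $j=\lambda_\kappa+\lambda_{\kappa'}+a+b-1$. Among the terms occurring in a component of $c_s=\pi_sp$, there is a unique one with the largest $j$, the {\bf top term}. Its $j$ is one more than the sum of the two levels seen, and its coefficient is a nonzero integer of absolute value at most $|S|^2$.

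Given $\delta>0$, choose the $\mu_j$ in increasing order, finitely supported on $\mb Q$ and with atoms of mass at most $\delta$. For $j\geq1$, we require that $\mu_j$ move by at most $\delta$ in total variation under every map $u\mapsto mu+b$, where $m$ is such a coefficient and $b$ is any value the lower terms can contribute. For example, multiply a uniform element of a large box in the multiplicative group generated by the $m$ by a uniform element of a long and fine arithmetic progression. After scaling all the $\mu_j$ by a common denominator, $p$ is an integer matrix. Below, $o(1)$ denotes errors that tend to zero with $\delta$, uniformly in $q$, and $\delta$ is fixed small enough for the estimates to hold. We have arranged the following.
\begin{quote}
$(*)$ Given $\alpha$, the $z_\kappa$, and all terms other than the top terms for $s$, the law of $c_s$ is within $o(1)$ of a law with independent entries that depends only on the questions $s$ sees.
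\end{quote}

The {\bf view} of $s$ consists of the questions it sees, its $z_\kappa$, and $c_s$. Whatever the owners are, the levels seen are within $N/\Lambda$ of uniform on $[\Lambda]^N$. So by $(*)$, the joint law of the view and the owners is within $2N/\Lambda+o(1)$ of the product of its marginals.

Each prover draws $r$ independent {\bf samples} $(\alpha_i,p_i)$ from the law of $(\alpha,p)$ conditioned on its view. Together with $(\alpha_0,p_0)=(\alpha,p)$ these are exchangeable. By $(*)$, given the scenarios, the rows of $c_s$ and the rows of all the $p_i$ outside the top terms form a matrix that is within $o(1)$ on average of having independent entries with small atoms. This matrix has at least as many columns as rows. So with probability $1-o(1)$, the $p_i$ are generic and the spaces $[p_i]/[c_s]$ are independent.

\smallskip
\emph{The limit.}
Form the random model of $f_\alpha$ and the maps $f_{\alpha_i}$ of all provers. Condition on the residues of the basis of $E_0$ being at most a small enough multiple of $q$ that every possible $p$ evaluates to a point without reduction modulo $q$. Apply Lemma \ref{lem:limit}, with the shapes, the $z_\kappa$, and the matrices $p_i$ as data.

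The hypothesis on spans in Lemma \ref{lem:contact} holds almost surely for each $s$ and $W=W_{s,\kappa}$. Indeed, for finite $q$ the points given by $p_0,\dots,p_r$ lie in one flat. If $\pi_sp'-c_s=w\xi\neq0$, then the value of $y(s)-zx(s)$ at the point given by $p'$ differs from its value on that flat by an integer polynomial congruent to $w\phi(\xi)$ modulo $q$. This is nonzero except with probability $O(1/q)$, and then the point is outside the flat by Lemma \ref{lem:sign}. There are countably many $p'$.

The {\bf record} of $s$ consists of its $z_\kappa$, the shapes and matrices of its $r$ samples, and the model of their maps. It is produced from the view, private randomness, and $\phi$. So in the limit too, it is within $2N/\Lambda+o(1)$ of being independent of the owners.

\smallskip
\emph{The lists.}
Let $V$ be spanned by the entries of $df_\alpha(p)$. Let $U_s$ be the intersection of $\Omega(c_s)$ with the span of the entries of $df_{\alpha_i}(p_i)$ for $1\leq i\leq r$, and let $C_s=V\cap U_s$.

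Fix $s$ and $\kappa$. The spaces of $k$-symbols along $\kappa$ of forms in $U_s$, for $1\leq k<D$, have total dimension at most $rD$. Extend scalars to an algebraic closure, and let $I$ be the intersection of the annihilators of all thin elements of these spaces. The thin elements are spanned by at most $rD$ of them, so $I$ has codimension at most $e$ in $Z_{s,\kappa}$. Let $J_{s,\kappa}$ be the ideal generated by the elements of $I$ of degree at most $e$.

The quotient by $J_{s,\kappa}$ has dimension at most $e$, so this ideal has at most $e$ zeros. To see this, consider the polynomials of degree at most $j$ modulo $I$, for $j=-1,0,\dots,e$. Their dimensions are at most $e$, so two consecutive ones are equal. Then all monomials of some degree $j\leq e$ reduce to lower degree modulo the ideal, and hence so do all higher monomials.

By Lemmas \ref{lem:free} and \ref{lem:sym}(\ref{sym:sub}), the space $U_s$, its degrees, and its symbols are determined by the record and defined over the field of the record. The thin elements form varieties defined over that field. So $I$ and $J_{s,\kappa}$ are also determined by the record and defined over its field.

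\smallskip
\emph{Three likely events.}
Draw one more slot $\kappa_0$ uniformly. With probability at least $9/10$, the following hold for every $s$.
\begin{enumerate}
\item[(a)] Along every slot, the forms of $C_s$ have degree less than $D$ and thin symbols.
\item[(b)] Some form of $C_s$ has positive degree along $\kappa_0$.
\item[(c)] For $0\leq k<D$, a form of $U_s$ with degree at most $k$ along every slot owned by $s$ also has degree at most $k$ along $\kappa_0$ and along every slot with a larger owner.
\end{enumerate}

For (a), fix all coordinates of the $z_{\kappa'}$ except those of $z_\kappa$ in $Z_{s,\kappa}$, and call that part $\zeta$. The values $x_{\kappa'}(s)$ and $y_{\kappa'\kappa''}(s)$ can be prescribed independently. Let $\sigma(w)$ have $y_{\kappa\kappa}(s)=w$. Let $\tau(w)$ have $x_\kappa(s)=w$ and $y_{\kappa'\kappa}(s)=z_{\kappa'}w$ for all $\kappa'$, evaluated at $\zeta=0$. In both cases set the other values to zero. Then Lemma \ref{lem:thin} applies. Its exceptional set is determined by $p$, the fixed coordinates, and the model of $f_\alpha$, which are independent of $\zeta$. So (a) fails with probability at most $|S|N(D+D^2)/Q=1/100$.

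By Lemma \ref{lem:contact} and exchangeability, (b) fails with probability at most $|S|D/r=1/100$.

For (c), fix a record and $k$. Each slot gives a subspace of $U_s$, the forms of degree at most $k$ along it. In any family of $n_s+1$ of these subspaces, some $rD$ have the same intersection as the whole family, so at most $rD$ fail to contain the intersection of the others. If the owners were independent of the record, a random slot not owned by $s$ would therefore violate (c) with probability at most $rD/n_s$. The same holds for a random slot of a given larger owner. Summing over slots, $k$, and $s$ gives at most $1/100$. The dependence on the owners adds at most $2|S|N/\Lambda+o(1)=1/100+o(1)$, and failures of genericity add $o(1)$.

\smallskip
\emph{Two lists agree.}
Assume (a), (b), and (c). Let $k_s$ be the largest degree of a form of $C_s$ along a slot owned by $s$. Then $1\leq k_s<D$. Since $|S|=D^2$, some $D+1$ provers have the same value $k$. Since $\dim V\leq D$, one of them, $B$, has $C_B\subset\sum C_A$, where $A$ runs over those of them smaller than $B$.

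Choose a slot $\kappa$ owned by $B$ and a form $\omega_B\in C_B$ of degree exactly $k$ along $\kappa$, and write $\omega_B=\sum\omega_A$ with $\omega_A\in C_A$. By (c), each $\omega_A$ has degree at most $k$ along $\kappa$. Let $\beta_B\neq0$ and $\beta_A$ be the $k$-symbols, which are thin by (a). Every $\pi_s$ maps the copy of $W^0_\kappa$ in the term $y^{00}_{\kappa\kappa}$ into $W_{s,\kappa}$ by inclusion. So Lemma \ref{lem:sym}(\ref{sym:nat}) gives
\[ \beta_B=\sum_A\beta_A\quad\text{on }(W^0_\kappa)^k . \]

We extend scalars to an algebraic closure of $\mb K$, and view symbols as functions of their first argument. Let $J'=R^0_\kappa\cap\bigcap_AJ_{A,\kappa}$. By the choice of $h_{\lambda_\kappa}$, each $\beta_A$ vanishes on $J'\cap W^0_\kappa$, so $\beta_B$ does too. By the choice of $h_0$, the symbol $\beta_B$ also vanishes on the elements of $J_{B,\kappa}$ of degree at most $|S|e$.

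Suppose $J'+J_{B,\kappa}=R^0_\kappa$, and write any $w\in W^0_\kappa$ as $w'+w''$ with $w'\in J'$ and $w''\in J_{B,\kappa}$. The ideal $J'\cap J_{B,\kappa}$ has codimension at most $|S|e$, so we may take $w''$ of degree at most $|S|e$. Then $w'\in W^0_\kappa$, and $\beta_B$ vanishes on $w$. This contradicts $\beta_B\neq0$. Hence $J'$ and $J_{B,\kappa}$ have a common zero. Each $R^1_\kappa/J_{A,\kappa}$ is finite dimensional, so every zero of $J'$ is the restriction of a zero of some $J_{A,\kappa}$. We have shown that the following has probability at least $9/10$.
\begin{quote}
$(**)$ For some $A\neq B$ and some slot $\kappa$ owned by $B$, the ideals $J_{A,\kappa}$ and $J_{B,\kappa}$ have at most $e$ zeros each, and a zero of the first restricts to a zero of the second.
\end{quote}

\smallskip
\emph{Back to finite $q$.}
Generators of $J_{s,\kappa}$ can be written with coefficients that are rational polynomials in the values of the record. There are countably many such expressions, and we take the first in a fixed enumeration. This is a Borel function of the record, because every step of its definition quantifies only over countable sets. We can therefore replace it by a locally constant function that agrees with it except with arbitrarily small probability in the limit law.

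For the ideals given by these new functions, $(**)$ is a clopen event, by quantifier elimination for algebraically closed fields. So it has probability at least $1/2$ for some finite $q$, where the zeros are tuples of complex numbers. Fix this $q$, and fix $A,B,\kappa$ that witness $(**)$ with probability at least $1/(2|S|^2N)$. The same bound holds conditioned on $o_\kappa=B$.

Two players now play $\ell$ rounds of the basic game by acting as $A$ and $B$. With shared randomness they draw $\phi$, the levels, the owners subject to $o_\kappa=B$, the choices in all blocks other than block $\lambda_\kappa$ of slot $\kappa$, and all terms of $p$ and all $z_{\kappa'}$ not involving $\kappa$. They place their actual questions in the remaining block. There $A$ sees only the equations and $B$ sees only the variables.

Each player then privately draws its $z_\kappa$, and draws the components of its $c_s$ that involve $\kappa$ from the product law in $(*)$. The top terms for $A$ in these components have the factor $s-o_\kappa$, so they do not occur in $c_B$. Applying $(*)$ first to $B$ and then to $A$ shows that the two views have the correct joint law up to $o(1)$. Each player draws its samples, computes its ideal, and answers with a uniformly random zero if there are between 1 and $e$ of them. They win with probability at least $(1/(2|S|^2N)-o(1))/e^2$, which contradicts the choice of $\ell$.
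\end{proof}

\section{Rational Polytopes}\label{sec:rat}

Symbols also measure how far a polytope is from being rational.

\begin{tem}\label{tem:rat}
For every number field $\mb L\subset\mb R$ of degree $n$, there is a $5$-polytope with coordinates in $\mb L$ whose face lattice embeds in no rational polytope of dimension less than $n-1$.

On the other hand, the face lattice of every $d$-polytope with coordinates in $\mb L$ embeds in a rational polytope of dimension less than $(d+1)n$.
\end{tem}

\begin{proof}
Fix a basis of $\mb L$ consisting of powers of an algebraic integer, and let $Q>n+n^2$. Consider the points $(x,y)$ and lines $y-zx=c$, where $x,y,c$ have integer coordinates of absolute value less than $q/2$ and $z$ has coordinates in $[Q]$. Let $\mc R_q$ be their incidence relation. We claim that $\mr_{\mb Q}(\mc R_q)\geq n$ for some odd prime $q$.

Suppose not, and let $D=n-1$. Factoring gives maps $f$ and $g_z$ into $\mb Q^D$ such that $\left<f(x,y),g_z(c)\right>=0$ exactly at the incidences. Let $P=\mb L^2$ and $\pi_z(x,y)=y-zx$, and let the coordinates of $p$ be $2n$ basis vectors of $E'$. Condition on their residues being small enough that no $\pi_zp$ needs reduction modulo $q$, and apply Lemma \ref{lem:limit}. Almost every limit model is recurrent, is a limit of models with rational values, and satisfies
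\[ \left<f(p),g_z(\pi_zp)\right>=0,\qquad \left<f(p'),g_z(c)\right>\neq0\ \text{ whenever }\pi_zp'\neq c . \]
Fix such a model. Every true condition has a rational solution, so a rational polynomial with a root in $\mb K$ has a root in $\mb Q$. Thus $\mb Q$ is algebraically closed in $\mb K$, and $\mb L\otimes\mb K$ is a field.

Let $V$ be spanned by the entries of $df(p)$. Apply Lemma \ref{lem:thin} with $Z=W=\mb L$, $\sigma(w)=(0,w)$, and $\tau(w)=(w,0)$. We get $z$ such that, with $c=\pi_zp$, all forms of $V\cap\Omega(c)$ have finite degree and thin symbols.

Suppose $V\cap\Omega(c)\subset\Omega(0)$. Then $f(p)$ has the same transcendence degree over $K(c)$ as over $K(0)$. By Lemma \ref{lem:free}, $K(c)$ is a regular extension of $K(0)$, so it is linearly disjoint from $K(0)(f(p))$ over $K(0)$ \cite[Chapter VIII, \S4]{lang}. Write $g_z(c)=\sum a_ju_j$ with $u_j\in K(0)^D$ and with $a_j\in K(c)$ linearly independent over $K(0)$. Then $\left<f(p),u_j\right>=0$ for all $j$. Substituting for a coordinate of $c$ in these equations gives $p'$ with $\pi_zp'\neq c$ and $\left<f(p'),g_z(c)\right>=0$, which is impossible.

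So some form has a nonzero thin symbol. Its annihilator is a proper ideal of the field $\mb L\otimes\mb K$, so it is zero and has codimension $n>D$. This contradiction proves the claim.

Now take the convex hull of the vectors $(x,y,x^2,xy,y^2)$ over the points of $\mc R_q$. This has dimension 5, since the points include a $3\times3$ grid. Squared distances show that every point is a vertex, and the functions $(y-zx-c)^2$ show that the points of every line form a face. The first part now follows from \eqref{eq:embed}.

For the second part, take the matrix of slacks of the facet inequalities at the vertices. It is nonnegative, and has rank $d+1$ over $\mb L$. Apply to its entries a $\mb Q$-linear map $\mb L\to\mb Q$ that is close enough to the inclusion $\mb L\to\mb R$ to preserve their signs. The result has rank at most $(d+1)n$. Scale its columns to have sum 1 and take their convex hull. Send each face of the original polytope to the smallest face containing the columns of its vertices. This is an embedding, because a vertex outside a face is separated from it by the coordinate of some facet.
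\end{proof}

The real or rational minimum rank of a sign pattern is the least rank of a real or rational matrix whose entries have the given signs $+,-,0$.

\begin{cor}\label{cor:sign}
For every $k\geq4$, there is a sign pattern with real minimum rank 3 and rational minimum rank $k$.
\end{cor}

\begin{proof}
Take $n\geq k$ above. The signs of $y-zx-c$ form a pattern with real minimum rank at most 3 and rational minimum rank at least $k$. Deleting a row lowers the rational minimum rank by at most 1, so we can make it exactly $k$. The real minimum rank is then 3, since the two agree whenever it is at most 2 \cite{arav}.
\end{proof}

\section{Concluding Remarks}\label{sec:rem}

The exact Steinitz problem is complete for the existential theory of the reals, but we should not expect this of the gap problem. For $D>d$, the two cases of Theorem \ref{tem:gap} are separated by asking whether $\mr_{\mb C}(\mc R)\leq d+1$. This is a question about solving equations over $\mb C$, which lies in the polynomial hierarchy under the generalized Riemann hypothesis \cite{koiran}.

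In both theorems the prime $q$ comes from compactness. This is harmless for fixed $D$ or $n$, but it gives no bound on how fast the gap can grow with the number of vertices. It would be interesting to know whether it can grow as a power.

We do not know whether Theorem \ref{tem:gap} holds for $4\leq d\leq16$, or whether the first part of Theorem \ref{tem:rat} holds for $4$-polytopes. Dimension 3 is excluded by Steinitz's theorem, which makes realizability easy to decide and provides rational realizations \cite{grun}. Our constructions need faces and vertices whose incidences are as dense as those of the lines and points of a grid, and squaring produces these only from dimension 5 on.

\begin{thebibliography}{99}

\bibitem{arav}
M.~Arav, F.~Hall, S.~Koyuncu, Z.~Li, and B.~Rao.
Rational realizations of the minimum rank of a sign pattern matrix.
{\em Linear Algebra Appl.}, 409:111--125, 2005.

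\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
{\em J. ACM}, 45:501--555, 1998.

\bibitem{berman}
A.~Berman, S.~Friedland, L.~Hogben, U.~G. Rothblum, and B.~Shader.
Minimum rank of matrices described by a graph or pattern over the rational, real and complex numbers.
{\em Electron. J. Combin.}, 15:R25, 2008.

\bibitem{OM}
A.~Bj\"orner, M.~Las~Vergnas, B.~Sturmfels, N.~White, and G.~M. Ziegler.
{\em Oriented Matroids}.
Cambridge University Press, second edition, 1999.

\bibitem{CH}
D.~Chawin and I.~Haviv.
New hardness results for low-rank matrix completion.
arXiv:2506.18440, 2025.

\bibitem{CF}
R.~E. Curto and L.~A. Fialkow.
Solution of the truncated complex moment problem for flat data.
{\em Mem. Amer. Math. Soc.}, 119(568), 1996.

\bibitem{DGKR}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
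{\em SIAM J. Comput.}, 34:1129--1146, 2005.

\bibitem{dobbins}
M.~G. Dobbins.
Realizability of polytopes as a low rank matrix completion problem.
arXiv:1012.3905, 2010.

\bibitem{EH}
D.~M. Evans and E.~Hrushovski.
Projective planes in algebraically closed fields.
{\em Proc. London Math. Soc.}, 62:1--24, 1991.

\bibitem{feige}
U.~Feige.
A threshold of $\ln n$ for approximating set cover.
{\em J. ACM}, 45:634--652, 1998.

\bibitem{flanders}
H.~Flanders.
On spaces of linear transformations with bounded rank.
{\em J. London Math. Soc.}, 37:10--16, 1962.

\bibitem{grun}
B.~Gr\"unbaum.
{\em Convex Polytopes}.
Springer-Verlag, second edition, 2003.

\bibitem{GRT}
V.~Guruswami, X.~Ren, and S.~Tang.
Strong inapproximability for a promise rank problem.
arXiv:2605.11545, 2026.

\bibitem{hardt}
M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz.
Computational limits for matrix completion.
In {\em Proc. 27th Conference on Learning Theory}, 2014.

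\bibitem{hermann}
G.~Hermann.
Die Frage der endlich vielen Schritte in der Theorie der Polynomideale.
{\em Math. Ann.}, 95:736--788, 1926.

\bibitem{ingleton}
A.~W. Ingleton.
Representation of matroids.
In {\em Combinatorial Mathematics and its Applications}, pages 149--167. Academic Press, 1971.

\bibitem{jing}
G.~Jing, W.~Gao, Y.~Gao, F.~Gong, Z.~Li, Y.~Shao, and L.~Zhang.
Sign patterns with minimum rank 3 and point-line configurations.
arXiv:1312.6162, 2013.

\bibitem{KPT}
J.~Kilian, E.~Petrank, and G.~Tardos.
Probabilistically checkable proofs with zero knowledge.
In {\em Proc. 29th ACM Symposium on Theory of Computing}, 1997.

\bibitem{koiran}
P.~Koiran.
Hilbert's Nullstellensatz is in the polynomial hierarchy.
{\em J. Complexity}, 12:273--286, 1996.

\bibitem{KR}
S.~Kopparty and K.~P.~S. Bhaskara~Rao.
The minimum rank problem: a counterexample.
{\em Linear Algebra Appl.}, 428:1761--1765, 2008.

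\bibitem{lang}
S.~Lang.
{\em Algebra}.
Springer-Verlag, revised third edition, 2002.

\bibitem{mnev}
N.~E. Mn\"ev.
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
In {\em Topology and Geometry, Rohlin Seminar}, volume 1346 of {\em Lecture Notes in Math.}, pages 527--543. Springer-Verlag, 1988.

\bibitem{rao}
A.~Rao.
Parallel repetition in projection games and a concentration bound.
{\em SIAM J. Comput.}, 40:1871--1891, 2011.

\bibitem{RG}
J.~Richter-Gebert.
{\em Realization Spaces of Polytopes}, volume 1643 of {\em Lecture Notes in Math.}
Springer-Verlag, 1996.

\end{thebibliography}

\end{document}
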